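# TWINE: A Logarithmic Gain over Chain TensorSketch, Optimal among Shuffled Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep analytic continual learning compresses a depth-$L$ multilinear head through a left-to-right sketch of width $m$. The sketch's variance becomes a bias in the training loss, and for Chain TensorSketch that variance has order $L/m$. We ask how far it can be lowered by unbiased linear chains, for gates of width $k\le m$ and $m$ a power of two.

We introduce TWINE, which replaces cyclic shifts by signed permutations that mostly anticommute. It keeps the storage, the asymptotic running time and the FFT-free parameter contraction of Chain TensorSketch. For $L\le m$ its worst-case variance is
$$O\Big(\frac1m+\frac{L}{m\log(2m/k)}\Big).$$
This rate is optimal among *shuffled* chains, which randomly sign and permute their state between layers, provided $k\ge C\log m$, $3\le L\le m$ and $k^L\ge 2m$.

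For arbitrary chains, we show that the variance is $\Omega(L/m)$ at all large depths once $k$ exceeds the Hurwitz–Radon number $\rho(m)$, with constants depending only on an upper bound for $m/k$. The threshold $\rho(m)$ is exact. The lower bounds use a robust Hurwitz–Radon theorem that accounts for the number of inputs.

## 1. Introduction

Analytic class-incremental learners replace past data by additive second moments. Whitaker et al. [1] extend this idea to deep heads of the form $f_\theta(x)_c=\langle G(\theta)_c,P(x)\rangle$, where $P(x)$ is an outer product of $L$ anchor vectors. Their method, TESSAL, passes both tensors through one random chain $S$ and stores an $m\times m$ moment matrix. The expected sketched loss exceeds the true loss by
$$\mathcal R_m(\theta)=\sum_c\mathbb E_x\operatorname{Var}_S\langle SG(\theta)_c,SP(x)\rangle ,$$
and their main statistical theorem bounds the normalized variance by $O(L/m)$.

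This rate looks hard to improve. Each layer compresses $km$ coordinates into $m$, and even a dense Gaussian layer perturbs squared norms with variance $2/m$. Must every layer cost order $1/m$?

It need not, because the data tensor has rank one. Given its gate vector, a layer acts on the state as a square matrix, and norms fluctuate only insofar as that matrix fails to be orthogonal. Exact orthogonality is possible for at most $\rho(m)\approx2\log m$ gates, far fewer than the $2048$ used in [1]. We show that approximate orthogonality survives at much larger widths, and we determine how much of it survives.

We make four contributions.

- **A lower-variance chain.** TWINE cuts the cost of a layer to $O(1/(m\log(2m/k)))$ for every $k\le m$ and every parameter tensor (Theorem 1).
- **A robust Hurwitz–Radon theorem.** A Gaussian matrix with $k$ effective inputs, within a small mean squared distance $\varepsilon$ of the orthogonal group, has dimension at least $k\,2^{\Omega(1/\varepsilon)}$ (Theorem 2).
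- **A matching lower bound.** For $k\ge C\log m$, no shuffled chain improves on TWINE's cost per layer by more than a constant factor (Theorem 3).
- **A lower bound for all chains.** If $k>\rho(m)$ and $m=O(k)$, no chain beats order $L/m$ at large depth, however its layers are correlated (Theorem 4).

## 2. Related Work

**Recursive tensor sketching.** TensorSketch is due to Pham and Pagh [2]. Ahle et al. [3] obtained variance $O(L/m)$ by recursion, and [1] arranges the recursion as a chain. Gaussian tensor-train sketches have the same dependence on depth [4–6]. Camaño et al. [6] show that bond dimension of order $L$ is necessary for Gaussian matrix product states, which is a statement about one distribution. Our lower bounds allow the layers to be chosen freely. Complex weights are known to reduce the variance of flat sketches [7], and TWINE can be seen as using larger algebras for a similar purpose.

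**Clifford matrices and their stability.** The matrices we use are classical [8]. Combining random projection with Clifford matrices gives error $\varepsilon$ in dimension $2^{O(1/\varepsilon)}$ for XOR games, by an idea that Ostrev and Vidick [9] attribute to Regev. They prove a $2^{\Omega(\varepsilon^{-1/5})}$ lower bound in that setting, and related dimension bounds appear in [10, 11]. Our application needs both the exponent $1/\varepsilon$ and the extra factor $k$. The proof borrows the Markov-type inequality for Hilbert space [12] and the idea behind Nayak's random access code bound [13], implemented with the trace method of [14].

**Purification.** The exact case of Theorem 4 is related to the dark subspaces of Maassen and Kümmerer [15], on which a measured quantum system evolves isometrically.

## 3. Preliminaries and Chain Variance

**Notation.** Throughout, $m\ge8$ is a power of two, $2\le k\le m$, $L\ge2$, and logarithms are binary. Narrower anchor vectors are padded with zeros. We write $|z|$ for the Euclidean norm, $\tau$ for the trace divided by the dimension, and $\|Y\|_\tau^2=\tau(Y^\top Y)$.

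**Definition 1 (Chains).** A *chain* is a linear map $S:(\mathbb R^k)^{\otimes L}\to\mathbb R^m$ given by
$$S(x_L\otimes\dots\otimes x_1)=z_L,\qquad z_1=B_1x_1,\qquad z_\ell=B_\ell(x_\ell)z_{\ell-1},$$
where $B_1\in\mathbb R^{m\times k}$ and each $B_\ell:\mathbb R^k\to\mathbb R^{m\times m}$ is linear. A *chain sketch* is a random chain with $\mathbb E S^\top S=I$. Its layers may have any joint law.

A chain sketch is *shuffled* if it can be generated as $B_\ell(x)=\bar B_\ell(x)R_\ell$ for $\ell\ge2$. Here the $R_\ell$ are uniform signed permutation matrices, independent of each other and of $(B_1,\bar B_2,\dots,\bar B_L)$.

Chain TensorSketch with fully random hashes and signs is shuffled, and so are Gaussian chains. We study
$$\mathcal V(S)=\sup\big\{\operatorname{Var}\langle SG,SP\rangle:\ \|G\|_F=\|P\|_F=1,\ P\text{ of rank one}\big\}.$$
By definition, $\mathcal R_m(\theta)\le\mathcal V(S)\sum_c\|G(\theta)_c\|_F^2\,\mathbb E_x\|P(x)\|_F^2$.

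Theorem 2 of [1] states the bound $6e(L-1)/m$ for Chain TensorSketch when $m\ge6(L-1)$. Its order is attained: two basis tensors differing only in mode 1 collide with probability $1-(1-1/m)^{L-1}$.

Every chain sketch satisfies
$$\mathcal V(S)\ge 1/m-k^{-L}.\tag{1}$$
Indeed, with $D=k^L$, the variances over all $D^2$ pairs of basis tensors sum to $\mathbb E\|S^\top S\|_F^2-D\ge D^2/m-D$.

**The Hurwitz–Radon theorem [8].** Write $d=2^{4a+b}u$ with $u$ odd and $0\le b\le3$, and put $\rho(d)=8a+2^b$. There exist real $d\times d$ matrices $\gamma_1,\dots,\gamma_r$ with
$$\gamma_i^\top\gamma_j+\gamma_j^\top\gamma_i=2\delta_{ij}I$$
if and only if $r\le\rho(d)$. They can be taken to be signed permutations. The relations say that $\sum_i x_i\gamma_i$ is orthogonal for every unit $x$. Note that $2j\le\rho(2^j)\le2j+2$, and that $\rho(d)\le\rho(m)$ for $d\le m$.

## 4. TWINE

### 4.1 Twisted Shifts

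Let $s$ be the largest power of two in $[8,m]$ with $k\le\rho(s)m/s$. It exists because $\rho(8)=8$. Put $r=\rho(s)$ and $n=m/s$, and fix Hurwitz–Radon signed permutations $\gamma_1,\dots,\gamma_r$ of size $s$. Index $\mathbb R^n$ by bit strings, and let $E_b$ be the permutation matrix of XOR with $b$.

Take $B_1$ to be zero padding. Every later layer independently draws:

1. a uniform injection $i\mapsto(a_i,b_i)$ of the $k$ gates into the $rn$ available pairs;
2. independent uniform signs $\sigma_1,\dots,\sigma_k$;
3. a uniform signed permutation $R$.

The layer is
$$B(x)=\sum_{i=1}^k x_i\sigma_iA_iR,\qquad A_i=\gamma_{a_i}\otimes E_{b_i}.\tag{2}$$

If $a_i\ne a_j$, then $A_i^\top A_j$ is antisymmetric, and the pair $(i,j)$ cancels from $B(x)^\top B(x)$. Otherwise, for $i\ne j$, this matrix is symmetric with zero diagonal. The second case has probability
$$p=\frac{n-1}{rn-1}\le\frac1{2\log(4m/k)}.\tag{3}$$
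To see (3), note that $s=m$ gives $p=0$, and this happens exactly when $k\le\rho(m)$. If $s<m$, maximality gives $k>\rho(2s)m/(2s)\ge4m/s$, so $r\ge2\log s>2\log(4m/k)$.

### 4.2 Ingestion and Parameter Contraction

The Walsh–Hadamard transform diagonalizes all the $E_b$. In that basis, each of the $n$ blocks of the state is multiplied by a combination of $r$ signed permutations. One layer therefore costs $O(m\log n+rm)=O(m\log m)$ per example.

Each $B(e_i)$ is a single signed permutation. In the parameter contraction of [1], we apply it to row $i$ in place of the hash and cyclic shift. This costs $O(km)$ per layer and uses no transform. The weight multiplications, the form of the stored moments and the solver are unchanged.

## 5. Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1 (Variance of TWINE).** TWINE is a shuffled chain sketch, and with $p$ as in (3),
$$\mathcal V(S)\le\frac m{m-1}\Big(1+\frac{4p}{m-1}\Big)^{L-1}-1 .$$

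**Insight.** An anticommuting pair detects only the part of $G$ orthogonal to the current gate vector. The squared norms of these parts sum to at most one over the whole chain. Only the fraction $p$ of remaining pairs is charged at every layer.

**Theorem 2 (Robust Hurwitz–Radon).** There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Let $X=\sum_i g_iA_i$ be a finite sum with independent standard Gaussians $g_i$ and real $d\times d$ matrices $A_i$. Let $\Theta_{ij}=\tau(A_i^\top A_j)$ be its Gram matrix. If $0<\varepsilon\le\varepsilon_0$ and
$$\mathbb E\min_{U\text{ orthogonal}}\|X-U\|_\tau^2\le\varepsilon,$$
then $d\,\|\Theta\|_F^2\ge2^{c_0/\varepsilon}$.

For $\Theta=I_k/k$ the conclusion reads $d\ge k\,2^{c_0/\varepsilon}$. This is sharp apart from $c_0$. A direct sum of independent copies of $r^{-1/2}\sum_a g_a\gamma_a$ satisfies the distance bound with $\varepsilon=2/r$, and it has $d/k=s/r\le2^{r/2}$.

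**Theorem 3 (Shuffled Chains).** There are absolute constants $c,C>0$ such that, for $k\ge C\log m$, every shuffled chain sketch satisfies
$$\mathcal V(S)\ge\Big(1+\frac c{m\log(2m/k)}\Big)^{\lfloor(L-1)/2\rfloor}-1 .$$

Combine this with (1) and Theorem 1. If also $3\le L\le m$ and $k^L\ge2m$, then
$$\inf_{S\text{ shuffled}}\mathcal V(S)\ \asymp\ \frac1m+\frac L{m\log(2m/k)}.$$

**Theorem 4 (All Chains).** For every $K\ge1$ there are $c_K>0$ and an integer $n_K$ such that, for $k>\rho(m)$ and $m\le Kk$, every chain sketch satisfies
$$\mathcal V(S)\ge(1+c_K/m)^{\lfloor L/n_K\rfloor}-1 .$$

**Insight.** Above the Hurwitz–Radon threshold, the long-run cost per layer can be $o(1/m)$ if and only if $m/k\to\infty$. For fixed $k$ and $m$, the best variance is at most $1/(m-1)$ at every depth when $k\le\rho(m)$, and it grows exponentially with depth otherwise.

Theorems 3 and 4 are witnessed by $G=P$. The decoupled-gate network of [1] realizes this tensor by setting every row of $W_\ell$ to $x_\ell^\top$.

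## 6. Numerical Comparison

The table evaluates the formulas at the defaults of [1], $k=2048$ and $L=3$. For TWINE we use $m=8192$, which gives $s=32$, $r=10$ and $p<0.1$. These are bounds, not measurements.

| Sketch | $m$ | Moment matrix (fp32) | $\mathcal V(S)$ |
|---|---|---|---|
| Chain TensorSketch, as bounded in [1] | 10,000 | 0.40 GB | $\le3.3\times10^{-3}$ |
| Gaussian chain, from $(1+2/m)^{L-1}-1$ | 10,000 | 0.40 GB | $\ge4.0\times10^{-4}$ |
| TWINE | 8,192 | 0.27 GB | $\le2.2\times10^{-4}$ |

## 7. Conclusion

The depth term of Chain TensorSketch can be reduced by a factor of order $\log(2m/k)$ without changing its asymptotic cost. For $k\ge C\log m$, this is the full gain available to shuffled chains. When $k>\rho(m)$ and $m=O(k)$, the rate of [1] is optimal at large depth among all chain sketches.

## Appendix A. Complete Proofs

For a random matrix, write $[\![Y]\!]=(\mathbb E\|Y\|_\tau^2)^{1/2}$.

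### A.1 Proof of Theorem 1

**One pair.** Let $J$ be a signed permutation with zero diagonal and $J^\top=\pm J$. Writing $(Rz)_a=\epsilon_az_{\pi(a)}$, we have
$$w^\top R^\top JRz=\sum_{a<b}J_{ab}\epsilon_a\epsilon_b\big(w_{\pi(a)}z_{\pi(b)}\pm w_{\pi(b)}z_{\pi(a)}\big).$$
There are $m/2$ pairs with $J_{ab}\ne0$, and their terms are uncorrelated. Averaging over $\pi$ gives
$$\mathbb E(w^\top R^\top JRz)^2=\frac{\sum_{a\ne b}(w_az_b\pm w_bz_a)^2}{2(m-1)}\le\frac{|w|^2|z|^2\pm\langle w,z\rangle^2}{m-1}.\tag{4}$$

**One layer.** Fix a unit $x$ and vectors $z,u_1,\dots,u_k\in\mathbb R^m$. Put
$$\bar u=\sum_i x_iu_i,\quad \mathsf U=\sum_i|u_i|^2,\quad u^+=\sum_iB(e_i)u_i,\quad z^+=B(x)z,$$
and let $J_{ij}=R^\top A_i^\top A_jR$. Then
$$\langle u^+,z^+\rangle=\langle\bar u,z\rangle+\sum_{i<j}\sigma_i\sigma_j(x_ju_i\pm x_iu_j)^\top J_{ij}z,$$
with the plus sign exactly when $a_i=a_j$. The terms of the sum are centered and uncorrelated. Also,
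$$\sum_{i<j}|x_ju_i-x_iu_j|^2=\mathsf U-|\bar u|^2,\qquad\sum_{i<j}|x_ju_i+x_iu_j|^2\le2\mathsf U .$$
Therefore (4) gives
$$\operatorname{Var}\langle u^+,z^+\rangle\le\frac{|z|^2}{m-1}\big(\mathsf U-|\bar u|^2+4p\,\mathsf U\big).\tag{5}$$

Expanding the two squared norms and averaging over $\sigma$ gives
$$\mathbb E|u^+|^2|z^+|^2=\mathsf U|z|^2+4\sum_{i<j}x_ix_j\,\mathbb E\big[(z^\top J_{ij}z)(u_i^\top J_{ij}u_j)\big].$$
The factor $z^\top J_{ij}z$ vanishes unless $a_i=a_j$. By Cauchy–Schwarz and (4), the last expectation has absolute value at most $2p|z|^2|u_i||u_j|/(m-1)$. Since $\sum_{i<j}|x_ix_j||u_i||u_j|\le\mathsf U/2$,
$$\mathbb E|u^+|^2|z^+|^2\le\nu\,\mathsf U|z|^2,\qquad\nu:=1+\frac{4p}{m-1}.\tag{6}$$

**The chain.** Fix unit vectors $x_1,\dots,x_L$ with outer product $P$, and let $S_\ell$ consist of the first $\ell$ layers. By induction, (6) gives
$$\mathbb E|z_\ell|^2|S_\ell F|^2\le\nu^{\ell-1}\|F\|_F^2\quad\text{for every order-}\ell\text{ tensor }F.\tag{7}$$

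Let $\|G\|_F=1$. Let $G_\ell=\sum_ie_i\otimes G_{\ell,i}$ be its contraction with $x_{\ell+1},\dots,x_L$, and put $g_\ell=\|G_\ell\|_F^2$. Apply the one-layer calculation with $x=x_\ell$, $z=z_{\ell-1}$ and $u_i=S_{\ell-1}G_{\ell,i}$. It shows that $\langle S_\ell G_\ell,z_\ell\rangle$ is a martingale starting at $\langle G,P\rangle$. Rank-one tensors span the space, so $\mathbb ES^\top S=I$.

Moreover,
$$\mathsf U-|\bar u|^2=\sum_i|S_{\ell-1}(G_{\ell,i}-x_iG_{\ell-1})|^2,\qquad\sum_i\|G_{\ell,i}-x_iG_{\ell-1}\|_F^2=g_\ell-g_{\ell-1}.$$
Sum the variances of the increments using (5) and (7). Since $0\le g_1\le\dots\le g_L=1$,
$$\operatorname{Var}\langle SG,SP\rangle\le\sum_{\ell=2}^L\nu^{\ell-2}\Big(\frac{g_\ell-g_{\ell-1}}{m-1}+\nu-1\Big)\le\frac{\nu^{L-1}}{m-1}+\nu^{L-1}-1.\qquad\square$$

### A.2 Proof of Theorem 2

Replace $X$ by its symmetric dilation $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, which leaves $\Theta$ unchanged. Let $U=\operatorname{sign}(X)$, with $\operatorname{sign}0=1$. Then $U$ is symmetric and orthogonal, and $[\![X-U]\!]\le\sqrt\varepsilon$. We work in the Hilbert space of $2d\times2d$ matrices with norm $\|\cdot\|_\tau$.

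Set $\delta=1/100$, and let $t$ be the largest even integer with $24\sqrt{(t+1)\varepsilon}\le\delta$. For small $\varepsilon_0$ we have $t\ge2$.

**Step 1: independent copies nearly anticommute.** Let $(X',U')$ be an independent copy of $(X,U)$. The matrix $(X+X')/\sqrt2$ has the law of $X$; let $U''$ be its sign. With $\bar U=(U+U')/\sqrt2$, the triangle inequality gives $[\![\bar U-U'']\!]\le(1+\sqrt2)\sqrt\varepsilon$. Since $UU'+U'U=2(\bar U^2-U''^2)$ and $\|\bar U\|_{\rm op}\le\sqrt2$,
$$[\![UU'+U'U]\!]\le2(1+\sqrt2)^2\sqrt\varepsilon\le12\sqrt\varepsilon .$$

**Step 2: squared errors grow linearly along words.** The map $\mathcal A(Y)=-\mathbb E[U'YU']$ is a self-adjoint contraction. Let $W$ be a product of $j$ independent copies of $U$, all independent of $U$. Because $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$,
$$\mathbb E_W\|UWU-(-1)^jW\|_\tau^2=2\langle U,(I-\mathcal A^j)U\rangle\le2j\langle U,(I-\mathcal A)U\rangle=j\,\mathbb E_{U'}\|UU'+U'U\|_\tau^2 .$$
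Hence
$$[\![UWU-(-1)^jW]\!]\le12\sqrt{j\varepsilon}.\tag{8}$$

Take independent copies $(X_j,U_j)$ for $0\le j\le t$, and an independent uniform $u\in\{0,1\}^t$ of Hamming weight $|u|$. Define
$$W_u=U_1^{u_1}\cdots U_t^{u_t},\qquad Y=U_0W_u,\qquad\eta_j=(-1)^{1+|u|-u_j}.$$
As $t$ is even, $\prod_j\eta_j=(-1)^{|u|}$. Thus $u\mapsto\eta$ is a bijection, and the $\eta_j$ are independent uniform signs. For $1\le j\le t$,
$$[\![U_jYU_j-\eta_jY]\!]\le\delta .\tag{9}$$
If $u_j=0$, this follows directly from (8). If $u_j=1$, write $Y=W'U_jW''$ and apply (8) to both brackets in
$$U_jYU_j=(U_jW'U_j)\,U_j\,(U_jW''U_j).$$

**Step 3: the words lie near a small subspace.** Rotate the Gaussians so that $\Theta$ is diagonal, with entries $\lambda_i$. Put
$$\Lambda=\|\Theta\|_F^2/\delta^2,\qquad X^\flat=\sum_{\lambda_i\le\Lambda}g_iA_i.$$
The omitted $\lambda_i$ sum to at most $\delta^2$, so $[\![X^\flat-U]\!]\le2\delta$.

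Consider the deterministic operator
$$\Psi(F)=\mathbb E[UFX^\flat]=\sum_{\lambda_i\le\Lambda}C_iFA_i,\qquad C_i=\mathbb E[g_iU].$$
Bessel's inequality gives $\sum_i\|C_i\|_\tau^2\le1$. The $A_i$ are mutually orthogonal, so the squared singular values of $\Psi$ sum to
$$\sum_{\lambda_i\le\Lambda}\|C_i\|_F^2\|A_i\|_F^2\le4d^2\Lambda.$$
Let $\Pi$ project onto the left singular vectors with singular value above $\delta$. Its rank $N$ is at most $4d^2\Lambda/\delta^2$.

Since $Y$ is orthogonal, Jensen's inequality and (8) give $[\![\Psi Y-(-1)^{1+|u|}Y]\!]\le3\delta$. Also $\|(I-\Pi)\Psi\|_{\rm op}\le\delta$, so $[\![Y-\Pi Y]\!]\le4\delta$. Thus
$$Z:=\Pi(X_0^\flat W_u)\quad\text{satisfies}\quad[\![Z-Y]\!]\le6\delta .\tag{10}$$
Conditionally on $u,U_1,\dots,U_t$, the vector $Z$ is a centered Gaussian with covariance at most $\Lambda\Pi$.

**Step 4: the subspace must be large.** On the range of $\Pi$, define the self-adjoint contractions $O_j(F)=\Pi(U_jFU_j)$, and put $H=t^{-1}\sum_j\eta_jO_j$. By (9) and (10),
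$$\mathbb E\langle Z,HZ\rangle\ge1-\delta^2/2-12\delta-36\delta^2>0.87.$$
Let $N_+$ count the eigenvalues of $H$ above $1/2$. The operator $H$ does not depend on $X_0$, so the covariance bound gives
$$\mathbb E\langle Z,HZ\rangle\le\tfrac12(1+6\delta)^2+\Lambda\,\mathbb EN_+<0.57+\Lambda\,\mathbb EN_+ .$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Apply it to one sign at a time, using $\cosh(O_j/2)\preceq e^{1/8}I$. This gives $\mathbb E\operatorname{tr}e^{tH/2}\le Ne^{t/8}$, and hence $\mathbb EN_+\le Ne^{-t/8}$. Therefore
$$0.3\,e^{t/8}\le\Lambda N\le4d^2\|\Theta\|_F^4/\delta^6 .$$
Since $t\ge\delta^2/(576\varepsilon)-3$, the theorem follows for small enough $c_0$ and $\varepsilon_0$. $\square$

### A.3 Lemma 1 and Proof of Theorem 3

From now on, $x,x_1,x_2,\dots$ are independent and uniform on the unit sphere of $\mathbb R^k$. For symmetric $\Theta$ and $q(x)=k\,x^\top\Theta x$, the fourth moments of the sphere give
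$$\mathbb Eq^2=\frac k{k+2}\big((\mathbb Eq)^2+2\|\Theta\|_F^2\big).$$
Since $k\ge2$, it follows that
$$\|\Theta\|_F^2\le(\mathbb Eq)^2/k+\operatorname{Var}q .\tag{11}$$

The *Gaussian version* of a linear map $B:\mathbb R^k\to\mathbb R^{m\times m}$ is $B(g/\sqrt k)=\xi B(x)$. The radius $\xi$ is independent of $x$, with $\mathbb E\xi^2=1$ and $\mathbb E(\xi-1)^2\le\mathbb E(\xi^2-1)^2=2/k$. Its Gram matrix satisfies (11) with $q(x)=\|B(x)\|_\tau^2$.

**Lemma 1 (Defect of One Layer).** There are absolute constants $c_1,C>0$ such that the following holds for $k\ge C\log m$. For any linear $B$ as above and $Q=B(x)^\top B(x)-I$,
$$\Delta(B):=\mathbb E\big[m\,\tau(Q)^2+\tau(Q^2)\big]\ge\frac{c_1}{\log(2m/k)}.$$

*Proof.* We may assume $\Delta\le1$. Then $\mathbb Eq\le2$ and $\operatorname{Var}q\le1/m$, so (11) gives
$$m\|\Theta\|_F^2\le4m/k+1\le(2m/k)^3.$$
The squared distance from $B(x)$ to the orthogonal group is at most $\tau(Q^2)$. The Gaussian version therefore has mean squared distance at most $2\Delta+4/k$. Theorem 2 yields
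$$2\Delta+\frac4k\ge\min\Big\{\varepsilon_0,\frac{c_0}{3\log(2m/k)}\Big\}.$$
For large $C$, the term $4/k$ is at most half of the right side. $\square$

*Proof of Theorem 3.* Condition on $B_1$ and all the $\bar B_\ell$. We show that, over the shuffles and the inputs,
$$\mathbb E|z_L|^4\ge(1+\gamma)^{\lfloor(L-1)/2\rfloor}(\mathbb E|z_L|^2)^2,\qquad\gamma=\min\Big\{\frac1{10},\frac{c_1}{4m\log(2m/k)}\Big\}.\tag{12}$$
This is trivial if a layer vanishes. Otherwise, by homogeneity, rescale so that $\mathbb E\|\bar B_\ell(x)\|_\tau^2=1$. Then $|z_\ell|^2$ is a martingale. It suffices to prove $\mathbb E|z_{\ell+1}|^4\ge1+\gamma$ for a fixed unit $z_{\ell-1}$.

Put $w=z_\ell$, $\alpha=\mathbb E|w|^4$ and $\beta=\mathbb E\sum_aw_a^4$, so that $\alpha\ge1$ and $\beta\le\alpha$. If $\alpha\ge1.1$ we are done, so assume $\alpha<1.1$.

Given $R_\ell$, the vector $w$ is linear in $x_\ell$. Let $q_a=\mathbb E_{x_\ell}w_a^2$ and $\kappa=k/(k+2)\ge1/2$. Then
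$$\mathbb E_{x_\ell}w_a^4=3\kappa q_a^2,\qquad\mathbb E_{x_\ell}w_a^2w_b^2\ge\kappa q_aq_b .$$
Since $\mathbb E(\sum_aq_a)^2\ge1$, we get $m\beta\ge3/2$ and $\alpha-\beta\ge1/2-\beta/3$. Consequently,
$$m\beta-\alpha\ge\tfrac14,\qquad2(\alpha-\beta)\ge\tfrac14 .\tag{13}$$

Let $Q=\bar B_{\ell+1}(x_{\ell+1})^\top\bar B_{\ell+1}(x_{\ell+1})-I$, which is independent of $w$. Write $Q=\tau(Q)I+Q_1+Q_2$, with $Q_1$ traceless diagonal and $Q_2$ off-diagonal. The next martingale increment is $w^\top R_{\ell+1}^\top QR_{\ell+1}w$. Its three parts are orthogonal under the shuffle, and its second moment is
$$\alpha\,\mathbb E\tau(Q)^2+\frac{(m\beta-\alpha)\,\mathbb E\|Q_1\|_F^2+2(\alpha-\beta)\,\mathbb E\|Q_2\|_F^2}{m(m-1)} .$$
Now $\|Q_1\|_F^2+\|Q_2\|_F^2=m(\tau(Q^2)-\tau(Q)^2)$. By (13), the second moment is at least $\Delta(\bar B_{\ell+1})/(4m)$. Lemma 1 then proves (12).

Finally, average (12) over the layers. Jensen's inequality and unbiasedness give
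$$\mathbb E_P\operatorname{Var}_S|SP|^2\ge(1+\gamma)^{\lfloor(L-1)/2\rfloor}-1.$$
Some fixed $P$ attains at least this average, and we take $G=P$. $\square$

### A.4 Proof of Theorem 4

**Step 1: reduction to a block.** It suffices to find $n=n_K$ and $c_K>0$ such that every deterministic depth-$n$ chain with $k>\rho(m)$ and $m\le Kk$ satisfies
$$\mathbb E|z_n|^4\ge(1+c_K/m)(\mathbb E|z_n|^2)^2 .\tag{14}$$

To see this, fix a chain of depth $L$ and define $N_L=I$ and $N_{\ell-1}=\mathbb E\,B_\ell(x)^\top N_\ell B_\ell(x)$. Then
$$Y_\ell:=\mathbb E\big[|z_L|^2\mid x_1,\dots,x_\ell\big]=|N_\ell^{1/2}z_\ell|^2,\qquad Y_0:=\mathbb E|z_L|^2 .$$
Given the first $\ell$ inputs, $Y_{\ell+n}$ is the squared output norm of a depth-$n$ chain, and its mean is $Y_\ell$. So (14) multiplies over consecutive blocks. Averaging over the sketch, as in A.3, proves the theorem.

Suppose that no such $n$ and $c_K$ exist. Then for every $h\ge2$ there are admissible $k,m$ and a chain of depth $n=2^h$ with
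$$\mathbb E|z_n|^2=1,\qquad v:=\operatorname{Var}|z_n|^2\le\frac1{hm}.$$
All limits below are as $h\to\infty$.

**Step 2: isolating one layer.** Define $N_\ell$ for this chain as above, and let $\Sigma_\ell=\mathbb Ez_\ell z_\ell^\top$. For an interval $I=[a,b]\subseteq[2,n]$, put
$$T_I=\sqrt m\,N_b^{1/2}B_b(x_b)\cdots B_a(x_a)\Sigma_{a-1}^{1/2},\qquad\phi(I)=[\![T_I^\top T_I]\!]^2=[\![T_IT_I^\top]\!]^2 .$$
We have $\|T_I\|_\tau^2=\mathbb E[|z_n|^2\mid x_a,\dots,x_b]$, which has mean $1$ and variance at most $v$.

Averaging $T_I^\top T_I$ over $x_b$ removes $b$ from the interval. Averaging $T_IT_I^\top$ over $x_a$ removes $a$. Conditional expectations are orthogonal projections, so for $a<j<b$,
$$\begin{aligned}[\![T_I^\top T_I-\mathbb E_{x_j}T_I^\top T_I]\!]^2&\le\phi(I)-\phi([a,j-1]),\\ [\![T_IT_I^\top-\mathbb E_{x_j}T_IT_I^\top]\!]^2&\le\phi(I)-\phi([j+1,b]).\end{aligned}\tag{15}$$

Given $x_2,\dots,x_n$, write $z_n=Fx_1$. Then $T_{[2,n]}T_{[2,n]}^\top=mFF^\top/k$. Applying (11) with $\Theta=F^\top F/k$ and averaging gives
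$$\phi([2,n])\le m\big((1+v)/k+v\big)\le3K .$$

Start from $[2,n]$, which has length $2^h-1$. Repeatedly delete the midpoint and keep the half with smaller $\phi$. One of the first $h-1$ steps lowers $\phi$ by at most $3K/(h-1)$. For that interval $I$ and its midpoint $j$, both right sides of (15) are at most $3K/(h-1)$.

Now fix the inputs other than $x_j$, and regard $T_I$ as a linear map $B(x_j)$. Apply Markov's inequality four times, each with failure probability at most $1/5$. We can thus choose the fixed inputs so that
$$\begin{gathered}[\![B^\top B-\mathbb EB^\top B]\!]\to0,\qquad[\![BB^\top-\mathbb EBB^\top]\!]\to0,\\ [\![B^\top B]\!]^2\le15K,\qquad m\,\mathbb E(\|B\|_\tau^2-1)^2\to0 .\end{gathered}\tag{16}$$
After passing to a subsequence, either $(k,m)$ is constant or $k\to\infty$.

**Step 3: constant $(k,m)$.** The maps $B$ are bounded, so a subsequence converges. The limit satisfies $B(x)^\top B(x)=M_1$ and $B(x)B(x)^\top=M_2$ for all unit $x$, with constant nonzero matrices $M_1,M_2$.

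Thus $B(x)M_1^{-1/2}$ maps the range of $M_1$ isometrically onto the range of $M_2$ for every unit $x$. If $d$ is their common dimension, the Hurwitz–Radon theorem gives $k\le\rho(d)\le\rho(m)$. This is a contradiction.

**Step 4: $k\to\infty$.** Let $X$ be the symmetric dilation of the Gaussian version of $B$. Let $\Theta$ be its Gram matrix and $M=\mathbb EX^2$. From (11), (16) and $\mathbb E(\xi^2-1)^2\to0$, we get
$$\zeta:=[\![X^2-M]\!]\to0,\qquad\tau(M)\to1,\qquad\tau(M^2)\le15K,\qquad m\|\Theta\|_F^2=O(K).$$
We will rescale $X$ on a large subspace to contradict Theorem 2.

Choose positive $\omega\to0$ with $\zeta/\omega\to0$. By pigeonhole, there is $\lambda\in[1/4,1/2]$ such that an $O(\omega)$ fraction of the eigenvalues of $M$ lie in $(\lambda-\omega,\lambda)$. Let $\Pi$ be the spectral projection of $M$ for $[\lambda,\infty)$. Since
$$\tau(M)\le\tfrac12+\sqrt{\tau(\Pi)\,\tau(M^2)},$$
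we eventually have $\tau(\Pi)\ge1/(100K)$.

Define $f(u)=u^{-1/4}$ for $u\ge\lambda$ and $f(u)=0$ for $u\le\lambda-\omega$, with linear interpolation between. Put $\tilde f(u)=uf(u)^4$. Then $f\le\sqrt2$ and $\tilde f\le1$, and both functions are $O(1/\omega)$-Lipschitz.

For symmetric matrices, $\|f(Y)-f(Y')\|_\tau\le\operatorname{Lip}(f)\|Y-Y'\|_\tau$, as one sees by expanding in the two eigenbases. With $A=f(M)\Pi$, it follows that
$$[\![f(X^2)-A]\!]\to0,\qquad[\![\tilde f(X^2)-\Pi]\!]\to0 .\tag{17}$$

Set $X'=AXA$ and $W=f(X^2)Xf(X^2)$. Then $W^2=\tilde f(X^2)$ and $\|W\|_{\rm op}\le1$. Cauchy–Schwarz and (17) give $\mathbb E\tau|X'-W|\to0$.

The noncommutative Khintchine inequality [16] states that a symmetric Gaussian series $X'$ satisfies $\mathbb E\tau(X'^8)\le105\,\tau((\mathbb EX'^2)^4)$. Here
$$\mathbb EX'^2\preceq2AMA\preceq2M^{1/2},$$
so $\mathbb E\tau(X'^8)=O(K)$. Interpolating between the first and eighth moments gives $\mathbb E\tau((X'-W)^4)\to0$. Hölder's inequality and (17) then yield $[\![X'^2-\Pi]\!]\to0$.

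Restrict $X'$ to the range of $\Pi$, of dimension $d\ge2m/(100K)$. Its mean squared distance from the orthogonal group tends to zero. Since $\|A\|_{\rm op}^4\le4$, its Gram matrix satisfies $0\preceq\Theta'\preceq400K\,\Theta$. Hence $d\|\Theta'\|_F^2=O(K^3)$, whereas Theorem 2 forces this quantity to infinity. This contradiction proves (14). $\square$

## Appendix B. Discussion and Limitations

**What remains open.** The matching logarithmic bound is proved only for shuffled chains with $k\ge C\log m$. Whether an unshuffled chain can gain more as $m/k\to\infty$ is open. The constants in Theorems 2 and 3 are far from optimized, and those in Theorem 4 come from a compactness argument.

**Scope.** The lower bounds are worst-case over unit anchor vectors and concern linear chains in which every state has width at most $m$. They do not cover wider intermediate states, trees, nonlinear data encoders or a particular gate distribution. Like the variance bound of [1], Theorem 1 applies to each fixed parameter tensor. It does not by itself guarantee the accuracy of weights trained on the sketch.
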